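# On Local Summaries of Robust Wasserstein Barycenters: A Quadratic Space Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *robust Wasserstein barycenter problem* (RWB) averages probability measures with $n$ locations each, after discarding a fraction of every measure as outliers. In doubling dimension $d$, Wang, Huang, Yang and Zhang compress the input to a *local coreset* of $\widetilde O(nd/\epsilon^2)$ measures, which preserves the objective near an anchor. Storing this coreset takes $\widetilde O((nd/\epsilon)^2)$ bits. We show that no data structure is substantially smaller, even in the Euclidean plane. If the neighborhood has $\rho\le1$ times their radius, the optimal number of bits is $(nd\rho/\epsilon)^2$ up to a factor $n^{o(1)}$, once $\rho/\epsilon$ exceeds a threshold that is itself $n^{o(1)}$. In doubling dimension at least $n^\delta$, quadratic space is necessary already at constant accuracy. The bounds hold for every exponent $z\ge1$ and every outlier mass, including zero.

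## 1 Introduction

The *Wasserstein barycenter* [1] of $m$ probability measures minimizes their average transportation cost. Wang et al. [16] study a robust version, based on the distance of Nietert et al. [12], in which each input may discard a mass $\zeta$. To handle large $m$, they compute a constant-factor solution $\tilde\nu$ of cost $H^z$, called the *anchor*. They then sample $\widetilde O(nd/\epsilon^2)$ inputs that preserve, within a factor $1\pm\epsilon$, the cost of every solution at Wasserstein distance at most $H$ from $\tilde\nu$.

Each sampled measure has $n$ locations, so this coreset takes space quadratic in $n$, while a solution takes only linear space. There are three natural ways to try to close the gap. One could store synthetic measures or an arbitrary sketch instead of a subset of the input. One could exploit low-dimensional geometry, since images live in the plane. One could also shrink the neighborhood and rebuild the summary more often. We show that none of these gives a bound of the form $n^{2-\Omega(1)}\,\mathrm{poly}(1/\epsilon)$, unless the neighborhood is so small that the objective is nearly constant on it.

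**Contributions:** Let the neighborhood have radius $\rho H$ with $\rho\le 1$, and let $1/\epsilon$ be polynomially bounded in $n$.

- We prove a lower bound of $\Lambda^{-1}(nd\rho/\epsilon)^2$ bits whenever $\rho/\epsilon\ge\Lambda$, where $\Lambda=\exp(O(\log^{2/3}n\,\log\log n))=n^{o(1)}$ (Theorem 4.5). For $d=1$ the space is a square in the Euclidean plane. Sampling matches the bound in all four parameters up to a factor $n^{o(1)}$ (Lemma 3.1). Thus $O(\log n)$ bits suffice for $\rho\ll\epsilon$, while $n^{2-o(1)}$ bits are needed at $\rho=\epsilon\, n^{o(1)}$.

- For every $\delta>0$ and $d\ge n^\delta$, we prove a lower bound of $\Omega(n^{-2\delta}(nd\rho/\epsilon)^2)$ bits in a space of doubling dimension $O(d)$. This only requires $\rho/\epsilon$ to exceed a constant (Theorem 5.1).

Both proofs make one transportation problem perform lookups in two directions. The query reads a bit of a long string held by the input measure, and the input measure reads bits of long strings held by the query. The transportation cost reveals the parity of these bits. In the plane, we obtain the lookups by decoding a recursively composed code along a single shortest path.

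### 1.1 Other Related Works

**Coresets and space bounds:** For ordinary barycenters in $\mathbb R^d$, Izzo et al. [9] give coresets of $\mathrm{poly}(n,d)/\epsilon^2$ measures. Braverman et al. [4] obtain $\widetilde O(nd/\epsilon^2)$ for sums of distances between uniform measures. For $k$-clustering in doubling dimension $d$, coresets need $\Omega(kd/\epsilon^2)$ points once $d$ is large enough [6]. Tight bounds for further clustering problems, including capacitated ones, appear in [8, 15], and Zhu et al. [18] study the bit complexity of Euclidean clustering. Sketching lower bounds for a single planar transportation distance appear in [2]. We know of no earlier space lower bound for the barycenter objective that is superlinear in $n$.

**Techniques:** Querying a column of a matrix together with a pattern on its rows is the approach of Liberty et al. [11] for itemset sketches, and it goes back to reconstruction attacks [7]. Briët et al. [5] connect locally decodable codes with the failure of uniform convergence. We use the standard line decoders of Reed–Muller codes [17] and multiplicity codes [10]. Andoni et al. [3] simulate graph distances by transport along discretized curves in $\mathbb R^3$. Our routing of a bundle of wires past prescribed positions follows the idea of Pach and Wenger [14]. What we add is the two-directional lookup and its realization in the plane with an $n^{o(1)}$ loss in both capacity and accuracy.

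## 2 Preliminaries

**Notations:** Let $[n]=\{1,\dots,n\}$, and let $\oplus$ denote addition modulo 2. For a metric space $(\mathcal X,\mathrm{dist})$, let $\mathcal P_n(\mathcal X)$ be the set of probability measures with at most $n$ locations. The constants $z\ge1$, $\zeta\in[0,1)$, $\alpha\ge2^z$ and $C\ge1$ are fixed, and hidden constants may depend on them. We fix a power of two $r\ge 4C+2$ and assume that $n$ is sufficiently large.

**Definition 2.1 (RWB [12, 16]).** Let $W_z^z(\mu,\nu)$ be the minimum of $\mathbb E\,\mathrm{dist}^z(x,y)$ over couplings of $\mu$ and $\nu$. The robust Wasserstein distance is
$$\mathcal W_z(\mu,\nu)=\min\{W_z(\mu',\nu):\ \mu'\text{ a probability measure},\ \mu'\le\mu/(1-\zeta)\}.$$
For a finite family $\mathcal Q=\{\mu^l\}\subseteq\mathcal P_n(\mathcal X)$ with nonnegative weights $\omega_l$ summing to 1, put
$$\mathcal{WB}(\mathcal Q,\nu)=\sum_l\omega_l\,\mathcal W_z^z(\mu^l,\nu),\qquad \mathrm{OPT}=\inf_{\nu\in\mathcal P_n(\mathcal X)}\mathcal{WB}(\mathcal Q,\nu).$$

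An *instance* is such a family together with an anchor $\tilde\nu\in\mathcal P_n(\mathcal X)$ satisfying $H^z:=\mathcal{WB}(\mathcal Q,\tilde\nu)\le\alpha\cdot\mathrm{OPT}$. Its local area is
$$\mathcal D_\rho=\{\nu\in\mathcal P_n(\mathcal X):W_z(\nu,\tilde\nu)\le\rho H\}.$$
The coreset theorem of [16] uses $\rho=1$.

**Definition 2.2 (Local summary).** A *$(\rho,\epsilon)$-summary scheme of size $S$* encodes each instance by $S$ bits. From these bits, the anchor and any $\nu\in\mathcal D_\rho$, a decoder must return $\mathcal{WB}(\mathcal Q,\nu)$ with relative error at most $\epsilon$. Running time is unrestricted.

**Organization:** Section 3 gives the upper bound and reduces the lower bound to a lookup problem. Section 4 solves that problem in the plane and in its products with $\ell_\infty$. Section 5 treats constant accuracy. The lemmas are proved in the Appendix.

## 3 Sampling and the Lookup Problem

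### 3.1 The Upper Bound

The following variant of the sampling argument in [16] tracks the radius. It estimates only the difference from the cost of the anchor.

**Lemma 3.1.** Let $\mathcal X$ have doubling dimension $O(d)$ and diameter $n^{O(1)}$, with $d\ge1$. Consider instances with $H\ge n^{-C}$, and let $\epsilon\ge n^{-C}$. If $\epsilon\le\rho\le1$, there is a $(\rho,\epsilon)$-summary scheme of size $O((nd\rho/\epsilon)^2\log^2n)$. If $\epsilon\le1$ and $\rho\le c\epsilon$ for a sufficiently small constant $c$, size $O(\log n)$ suffices.

### 3.2 Lookup Systems

Put $\gamma=\rho/10$. The *input side* holds a string $a\in\{0,1\}^M$ and addresses $l=(l_1,\dots,l_{r-1})\in[M]^{r-1}$. The *query side* holds strings $u=(u^1,\dots,u^{r-1})$, each in $\{0,1\}^M$, and an address $j\in[M]$.

**Definition 3.2 (Lookup system).** A *lookup system of length $M$ and gap $\sigma\in(0,1]$* consists of measures $\hat\mu(a,l)$, $\nu(u,j)$ and $\tilde\nu$ in $\mathcal P_{n-1}(\mathcal X)$ with the following properties.

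- **(L1)** There are functions $F_1,F_2$ such that
$$W_z^z(\hat\mu(a,l),\nu(u,j))=F_1(a,l)+F_2(u,j)+\sigma\cdot\big(a_j\oplus u^1_{l_1}\oplus\dots\oplus u^{r-1}_{l_{r-1}}\big)\le\tfrac32 .$$
- **(L2)** $W_z(\nu(u,j),\tilde\nu)\le\gamma$.
- **(L3)** $W_z^z(\hat\mu(a,l),\tilde\nu)\le1+\gamma$. Moreover, $\mathrm{dist}^z(x,y)\ge1-\gamma$ for all locations $x$ of $\hat\mu(a,l)$ and $y$ of $\tilde\nu$.
- **(L4)** Let $Z$ be the set of all locations of these measures. There are $o,o'\in\mathcal X$ whose distances from each other and from $Z$ exceed the diameter of $Z$.

**Lemma 3.3.** Suppose $\mathcal X$ carries a lookup system with $M\ge\sqrt n$, and $n^{-C}\le\epsilon\le\sigma/(17\cdot3^r)$. Then every $(\rho,\epsilon)$-summary scheme on $\mathcal X$ has size $\Omega((M\sigma/\epsilon)^2)$. This holds already for a finite family of instances with a common anchor and $\mathrm{OPT}\ge2^{-z-1}$.

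It remains to construct lookup systems with $M\approx nd$ and $\sigma\approx\rho$.

## 4 Lower Bound in Low Dimension

Let $\mathcal X_1=[-5n,5n]^2$ with the Euclidean metric. For $d\ge2$, let $\mathcal X_d=\mathcal X_1\times[-1,1]^{2d}$ with
$$\mathrm{dist}\big((p,\lambda),(p',\lambda')\big)=\|p-p'\|_2+\|\lambda-\lambda'\|_\infty .$$
We call $\lambda$ the *label* of a point. As a convex subset of a normed space of dimension $O(d)$, the space $\mathcal X_d$ has doubling dimension $O(d)$.

### 4.1 Decoding by Shortest Paths

Mass can jump between nearby wires of a planar network. The Lipschitz condition in the next definition will make such jumps unprofitable.

**Definition 4.1 (Board).** A *board of size $L$* is a subgraph of the unit grid that lies in the box $[0,L]\times[-L,L]$ and contains a path from $s=(0,0)$ to $t=(L,0)$. A $\{0,1\}$-weighting of its edges has *value* $v$ if both of the following hold:

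1. Some $s$–$t$ path has weight $v$.
2. There is a 1-Lipschitz function $\phi:\mathbb R^2\to[0,v]$ with $\phi(s)=0$ and $\phi(t)=v$ that takes equal values at the two ends of every edge of weight 0.

In particular, $v$ is the weighted distance from $s$ to $t$.

A *formula* is an expression built from binary $+$ and $\min$ in which each argument occurs once. Its arguments are called *leaves*. Formulas are positively homogeneous. The next lemma evaluates a formula on smaller boards, in an order chosen only through edge weights.

**Lemma 4.2.** Let $\Phi$ be a formula with $b\le B$ leaves. Let $G_1,\dots,G_b$ be boards of size $L=2B\ell$, where $\ell$ is a positive integer. There is a board of size $4BL$ that consists of disjoint translates of the $G_i$ and at most $72B^2L$ new edges, with the following property.

For every permutation $\pi$ of $[b]$ there is a weighting $w_\pi$ of the new edges. Whenever the $G_i$ carry weightings of values $v_i$ and $v:=\Phi(v_{\pi(1)},\dots,v_{\pi(b)})\le\ell$, these weightings together with $w_\pi$ have value $v$.

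Permuting the leaves is enough to decode any bit of a suitable code.

**Lemma 4.3.** For an integer $h\ge2$, put
$$q=2^h,\qquad B=q^{h+1},\qquad V=q^{h-1},\qquad K=\lfloor q/h\rfloor^{h-1}.$$

(i) For every power of two $k\ge2$, the parity of $k$ bits is computed by a formula $\Psi_k$ with $k^2$ leaves. Each bit is fed to $k/2$ leaves, and so is its complement.

(ii) There are a formula $\Phi$ with $B$ leaves, a map $E:\{0,1\}^K\to\{0,1\}^B$ and permutations $\pi_1,\dots,\pi_K$ of $[B]$ such that
$$\Phi\big(E(x)_{\pi_k(1)},\dots,E(x)_{\pi_k(B)}\big)=Vx_k\quad\text{for all }x\text{ and }k.$$

### 4.2 From Boards to Measures

A board is *shared* if each edge has one of two fixed roles. A *switch* receives its weight from one specified side. A *cell* receives a word in $\{0,1\}^d$ from one specified side, its *holder*, and an index $e\in[d]$ from the other side, its *reader*. The weight of a cell is bit $e$ of its word.

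**Lemma 4.4.** Let $G$ be a shared board with $N$ edges, and suppose $n_0:=6N+1<n$. There are measures $\hat\mu,\nu,\tilde\nu\in\mathcal P_{n_0}(\mathcal X_d)$, where $\hat\mu$ depends only on the input side, $\nu$ depends only on the query side, and $\tilde\nu$ is fixed. They satisfy (L2)–(L4). Whenever the weighting of $G$ has value $v$,
$$W_z^z(\hat\mu,\nu)=F_1+F_2+\gamma v/n_0\le\tfrac32,$$
where $F_1$ depends only on the input side and $F_2$ only on the query side.

### 4.3 Theoretical Analysis

**Theorem 4.5.** There is $\Lambda=\exp(O(\log^{2/3}n\,\log\log n))$ such that the following holds for all $d\ge1$, $\epsilon\ge n^{-C}$ and $\Lambda\epsilon\le\rho\le1$. Every $(\rho,\epsilon)$-summary scheme on $\mathcal X_d$ has size at least
$$\frac1\Lambda\Big(\frac{nd\rho}{\epsilon}\Big)^2 .$$

*Proof.* We use the parameters of Lemma 4.3, with $h$ chosen below. Put $L_i=2B^2(4B)^i$ and $\mathcal A_i=[K]^i\times[d]$.

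**Build a memory:** For each $i\ge0$ we construct a board $G^{(i)}$ of size $L_i$ with at most $24BL_i$ edges, each a switch or a cell. A message $x\in\{0,1\}^{\mathcal A_i}$ determines the words of all cells. An address $\mathfrak a\in\mathcal A_i$ determines the weights of all switches and the indices of all cells. The resulting weighting has value $V^ix(\mathfrak a)$.

The board $G^{(0)}$ is a straight path. One edge is a cell with word $x$ and index $\mathfrak a$, and all other edges have weight 0. A clipped translate of the first coordinate serves as $\phi$.

For $i\ge1$, apply Lemma 4.2 to $\Phi$ and $B$ copies of $G^{(i-1)}$, and let the new edges be switches. Copy $\beta$ stores the message
$$\mathfrak a'\mapsto E\big(x(\cdot,\mathfrak a')\big)_\beta,\qquad \mathfrak a'\in\mathcal A_{i-1}.$$
Given the address $(k,\mathfrak a')$, pass $\mathfrak a'$ to every copy and put $w_{\pi_k}$ on the new edges. By induction, homogeneity and Lemma 4.3, the formula evaluates to $V^ix(k,\mathfrak a')$. This is at most $\ell=L_{i-1}/(2B)=B(4B)^{i-1}$, so it is the value of the weighting. The number of edges is at most
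$$B\cdot24BL_{i-1}+72B^2L_{i-1}=24BL_i .$$

**Combine the two directions:** Put $M=K^hd$ and identify $\mathcal A_h$ with $[M]$. For large $h$ we have $r^2\le B$. Apply Lemma 4.2 once more, to $\Psi_r$, the identity permutation and $r^2$ copies of $G^{(h)}$. The new edges have fixed weights, and we regard them as switches of the input side.

A leaf for the first variable of $\Psi_r$ stores $a$ and is addressed by $j$. A leaf for variable $i+1$ stores $u^i$ and is addressed by $l_i$. A leaf for a complemented variable stores the complemented string. We obtain a shared board whose weighting has value
$$V^h\cdot\big(a_j\oplus u^1_{l_1}\oplus\dots\oplus u^{r-1}_{l_{r-1}}\big).$$
Its number of edges $N$ satisfies $V^h\le N\le24BL_{h+1}=2^{h^3+O(h^2)}$.

**Choose the parameters:** Let $h$ be the largest integer with $144BL_{h+1}+2\le n$. Then $\log_2n=h^3+O(h^2)$. By Lemma 4.4 we obtain a lookup system with
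$$M=d\lfloor2^h/h\rfloor^{h(h-1)}\ge nd\cdot2^{-O(h^2\log h)},\qquad
\sigma=\frac{\gamma V^h}{6N+1}\ge\frac{\gamma\,2^{h^3-h^2}}{n}\ge\rho\cdot2^{-O(h^2)}.$$
Take $\Lambda=2^{ch^2\log h}$ for a sufficiently large constant $c$. The hypotheses of Lemma 3.3 then hold, and its conclusion is the stated bound. ∎

**Corollary 4.6.** After enlarging the constant in $\Lambda$, the following holds under the same hypotheses. There is an instance for which every weighted family $\mathcal S\subseteq\mathcal P_n(\mathcal X_d)$ satisfying
$$|\mathcal{WB}(\mathcal S,\nu)-\mathcal{WB}(\mathcal Q,\nu)|\le\epsilon\,\mathcal{WB}(\mathcal Q,\nu)\quad\text{for all }\nu\in\mathcal D_\rho$$
has at least $\Lambda^{-1}nd\rho^2/\epsilon^2$ members. The members need not belong to $\mathcal Q$.

The proof is in the Appendix.

**Remark 4.7.**

(i) For $d=1$, all queries in the proof are supported on a fixed set of at most $2n$ points. The bound therefore also applies to fixed-support RWB.

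(ii) Randomization does not help if, with probability at least $2/3$, all queries must be answered correctly. Some fixed seed then succeeds on two thirds of the hard instances.

(iii) The size bound in [16] also allows $d$ to be replaced by $\log(n/\epsilon)/\epsilon^2$. That step uses the Johnson–Lindenstrauss lemma. Corollary 4.6 with large $d$ shows that it does not extend from Euclidean space to all doubling metrics.

## 5 Lower Bound at Constant Accuracy

In higher doubling dimension, a location can carry a long code symbol. A constant number of symbols then suffices to decode a bit.

**Theorem 5.1.** For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all $d\ge n^\delta$, $\rho\le1$ and $n^{-C}\le\epsilon\le c\rho$. There is a metric space of diameter 2 and doubling dimension $O(d)$ on which every $(\rho,\epsilon)$-summary scheme has size at least $c\,n^{-2\delta}(nd\rho/\epsilon)^2$.

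*Proof.* Put $h=\lceil3/\delta\rceil$, $q=2^h$ and $\mathbb F=\mathbb F_q$. Let $k$ be the largest integer with $(2rq+1)q^{k-1}<n$. Then $q^{k-1}=\Omega(n)$ and $h4^k\le hn^{2/h}\le n^\delta$. Put $d'=\lfloor d/n^\delta\rfloor$. Addresses are pairs $(\mathbf v,e)\in\mathbb F^{k-1}\times[d']$, so
$$M=q^{k-1}d'=\Omega(n^{1-\delta}d).$$

**Encode a string:** Given $x\in\{0,1\}^M$, choose for each $e$ a homogeneous polynomial $P_e$ of degree $kq-1$ in $k$ variables with $P_e(1,\mathbf v)=x_{\mathbf v,e}$. It exists because every function on $\mathbb F^{k-1}$ has an interpolating polynomial of degree at most $(k-1)(q-1)$. The *symbol* at $p\in\mathbb F^k$ lists the coefficients of degree less than $k$ of all polynomials $P_e(p+\cdot)$. It has at most $d'h4^k\le d$ bits.

For $\mathbf c\in\mathbb F^{k-1}$, consider the polynomial $\lambda\mapsto P_e(\lambda,\mathbf c+\lambda\mathbf v)$. It has degree less than $kq$, and its coefficient of $\lambda^{kq-1}$ is $x_{\mathbf v,e}$. By Hermite interpolation, this coefficient is a fixed linear combination of the first $k$ Taylor coefficients at the $q$ elements of $\mathbb F$. Apply an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1. This gives a Boolean function $\beta$, independent of $x$ and $\mathbf c$, with
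$$x_{\mathbf v,e}=\bigoplus_{\lambda\in\mathbb F}\beta\big(\lambda,\mathbf v,e,\text{ symbol at }(\lambda,\mathbf c+\lambda\mathbf v)\big).\tag{1}$$

**Define the measures:** Identify the *positions* $1,\dots,rq$ with the pairs formed by one of the $r$ strings and an element $\lambda\in\mathbb F$. The side that owns this string is the holder of the position.

Each side has one atom for every position, every *rail* $b\in\{0,1\}$ and every $\mathbf c\in\mathbb F^{k-1}$. For every $\mathbf c$, the input side has one more atom at position 0 and the query side has one more at position $rq+1$, both on rail 0.

The *name* of an atom records its side, position, rail and vector $\mathbf c$, and all addresses held by its side. For a holder's atom, it also records the symbol of that string at $(\lambda,\mathbf c)$. Names have $O(d)$ bits. Let $\hat\mu(a,l)$ and $\nu(u,j)$ be uniform on the names of the respective atoms.

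**Define the metric:** Two names from opposite sides together specify all addresses. For such a pair, the *chain* of a holder's atom is $\mathbf c-\lambda\mathbf v$, where $(\mathbf v,e)$ is the address into its string. The chain of any other atom is $\mathbf c$. The two names are *compatible* if their chains agree and one of the following holds:

- Their positions agree, and their rails differ by the bit $\beta$ computed from the holder's symbol.
- The position of the query atom is one more than that of the input atom, and their rails agree.

Compatible names are at distance 1, and other names from opposite sides are at distance $(1+\gamma)^{1/z}$. Distinct names from the same side are at distance $\gamma$. Add points $o,o'$ at distance 2 from all other points. Distances between opposite sides differ by at most $\gamma$, so this is a metric. It has $2^{O(d)}$ points and hence doubling dimension $O(d)$.

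**Compute the cost:** Fix $a,l,u,j$. Each chain has $2rq+1$ atoms on each side, and its compatibility graph consists of two paths. The path starting at position 0 changes rail exactly where $\beta=1$. By (1), it ends at position $rq+1$ if and only if the parity in (L1) is 0.

In that case both paths have perfect matchings. Otherwise both have an odd number of vertices, and a maximum matching misses one atom on each side. An optimal coupling of two uniform measures with equally many atoms can be taken to be a matching. Therefore
$$W_z^z(\hat\mu(a,l),\nu(u,j))=1+\frac{\gamma}{2rq+1}\big(a_j\oplus u^1_{l_1}\oplus\dots\oplus u^{r-1}_{l_{r-1}}\big).$$
Take any one query as $\tilde\nu$. Properties (L2)–(L4) follow directly from the distances. The gap is $\sigma=\Omega(\rho)$, and Lemma 3.3 completes the proof. ∎

## 6 Conclusion and future work

The local coreset of [16] is space-optimal among all data structures, up to a factor $n^{o(1)}$, for $n^{-C}\le\epsilon\le1/\Lambda$. This holds already in the plane, and shrinking the local area saves only the factor $\rho^2$.

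Our results leave open the case where both the accuracy and the dimension are constant, as well as the case of the line with outliers. They concern summaries that preserve all local costs, and do not bound the space needed only to find a near-optimal barycenter.

# Appendix

## A Other preliminaries

We use two standard facts. First, a 1-Lipschitz real function on a subset of a metric space extends to a 1-Lipschitz function on the whole space (McShane's theorem).

Second, a multilinear polynomial $Y$ of degree at most $r$ in independent uniform signs satisfies $\mathbb EY^4\le9^r(\mathbb EY^2)^2$ (Bonami's lemma [13]). Together with Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, this gives
$$\mathbb E|Y|\ge3^{-r}(\mathbb EY^2)^{1/2}.\tag{2}$$

**Lemma A.1.** Let $\mathcal X$ have doubling dimension $O(d)$ and diameter at most $R$, where $1\le R\le n^{O(1)}$. For every constant $C'$, the measures in $\mathcal P_n(\mathcal X)$ can be rounded to measures described by $O(nd\log n)$ bits, so that rounding either argument changes $\mathcal W_z^z$ and $W_z^z$ by at most $n^{-C'}$.

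*Proof.* Let $1/\theta$ be a large integer power of $n$. Move every location to a $\theta$-net, which has $2^{O(d\log n)}$ points. This changes each unit cost by at most $zR^{z-1}\theta$. Then round the weights to multiples of $\theta/n$, keeping their sum and changing them by at most $\theta$ in $\ell_1$.

A feasible plan is a nonnegative matrix with prescribed column sums and upper bounds on its row sums. Scale down the rows and columns that exceed the new values. This removes mass at most $2\theta/(1-\zeta)$. The row capacities total at least 1, so the plan can be completed at cost at most $R^z$ per unit. The same argument applies in the reverse direction and with $\zeta=0$. The total change is $O(R^z\theta)$. ∎

## B Proof of Section 3

*Proof (of Lemma 3.1).* Put $f_l(\nu)=\mathcal W_z^z(\mu^l,\nu)$. The function $f_l^{1/z}$ is the $W_z$-distance to a set, so it is 1-Lipschitz. For $\nu\in\mathcal D_{2\rho}$ it follows that
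$$|f_l(\nu)-f_l(\tilde\nu)|\le2z\rho H\big(f_l(\tilde\nu)^{1/z}+2H\big)^{z-1}=O(\rho)\big(f_l(\tilde\nu)+H^z\big).$$
Averaging gives $|\mathcal{WB}(\mathcal Q,\nu)-H^z|=O(\rho)H^z$. For $\rho\le c\epsilon$ it therefore suffices to store $H^z$ to $O(\log n)$ bits.

For $\rho\ge\epsilon$, sample $l$ with probability $p_l=\omega_l(f_l(\tilde\nu)+H^z)/(2H^z)$. The variable
$$(\omega_l/p_l)\big(f_l(\nu)-f_l(\tilde\nu)\big)$$
has mean $\mathcal{WB}(\mathcal Q,\nu)-H^z$ and absolute value $O(\rho)H^z$. By Hoeffding's inequality, some sample of size $O(nd(\rho/\epsilon)^2\log n)$ estimates this mean within $\epsilon H^z/(2\alpha)$ for all rounded measures in $\mathcal D_{2\rho}$ simultaneously.

Store rounded versions of $H^z$, of the sampled measures and of the coefficients $\omega_l/p_l\le2$. The decoder rounds its query and evaluates the estimator. For large $C'$ in Lemma A.1, the rounded query lies in $\mathcal D_{2\rho}$, and the total error is at most $\epsilon H^z/\alpha\le\epsilon\,\mathrm{OPT}$. ∎

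*Proof (of Lemma 3.3).* Put $\xi=\sigma/(17\cdot3^r\epsilon)\in[1,n^C]$, $J=\lfloor\xi^{2/(r-2)}\rfloor$ and $T=J^{r-2}$. Then $J\le\sqrt n\le M$ and $2^{-r}\xi^2\le T\le\xi^2$. Let $I=[M]\times[J]^{r-2}$ and $m=|I|=MT$.

**The instances:** For a matrix $A\in\{0,1\}^{I\times[M]}$ with rows $A_l$, let $\mathcal Q_A$ consist of
$$\mu^l=(1-\zeta)\hat\mu(A_l,l)+\zeta\delta_o\quad(l\in I),\qquad \mu^0=(1-\zeta)\tilde\nu+\zeta\delta_{o'}.$$
Each $\mu^l$ has weight $1/(2m)$, and $\mu^0$ has weight $1/2$. The anchor is $\tilde\nu$.

Let $\nu$ be supported in $Z$. By (L4), any mass sent from $o$ or $o'$ can be replaced more cheaply by unused mass in $Z$. Hence
$$\mathcal{WB}(\mathcal Q_A,\nu)=\frac1{2m}\sum_{l\in I}W_z^z(\hat\mu(A_l,l),\nu)+\frac12W_z^z(\tilde\nu,\nu).\tag{3}$$
By (L3), $0.45\le H^z\le0.55$, and so $H\ge0.45$. By (L2), every query $\nu(u,j)$ lies in $\mathcal D_\rho$. By (L1), its cost is at most 1.

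The supports of $\mu^l$ and $\mu^0$ are at distance at least $(1-\gamma)^{1/z}$. For any point, the $z$-th powers of its distances to these two supports therefore sum to at least $2^{1-z}(1-\gamma)$. Thus $\mathrm{OPT}\ge0.9\cdot2^{-z}$, and $\tilde\nu$ is a $2^z$-approximate solution.

**Separate two instances:** Suppose $A$ and $A'$ differ in at least a quarter of their entries. Choose a column $j$ in which they differ in at least $m/4$ entries. Put $\Delta_l=A_{lj}-A'_{lj}$ and $\chi_l(u)=\prod_{i=1}^{r-1}(-1)^{u^i_{l_i}}$. For bits $b,b'$ we have $b\oplus b'=b'+(-1)^{b'}b$. Hence (L1) and (3) give
$$\mathcal{WB}(\mathcal Q_A,\nu(u,j))-\mathcal{WB}(\mathcal Q_{A'},\nu(u,j))=c_{A,A'}+\frac{\sigma}{2m}\sum_{l\in I}\Delta_l\chi_l(u),\tag{4}$$
where $c_{A,A'}$ does not depend on $u$.

Write the sum as $\sum_{k\in[M]}(-1)^{u^1_k}Y_k$, where $Y_k$ depends only on $u^2,\dots,u^{r-1}$. Let $s_k\le T$ be the number of $l$ with $l_1=k$ and $\Delta_l\ne0$. For uniformly random strings, $\mathbb EY_k^2=s_k$. By (2),
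$$\mathbb E\sum_k|Y_k|\ge3^{-r}\sum_k\sqrt{s_k}\ge\frac{3^{-r}}{\sqrt T}\sum_ks_k\ge\frac{m}{4\cdot3^r\sqrt T}.$$
Fix $u^2,\dots,u^{r-1}$ attaining at least this mean. We can choose $u^1$ so that the sum in (4) equals $+\sum_k|Y_k|$, or so that it equals $-\sum_k|Y_k|$. For one of these two choices, (4) has absolute value at least
$$\frac{\sigma}{8\cdot3^r\sqrt T}\ge\frac{17}{8}\epsilon>2\epsilon .$$
Both costs are at most 1, so the two instances cannot have the same summary.

**Count the instances:** By Hoeffding's inequality, a Hamming ball of radius $mM/4$ contains at most a fraction $e^{-mM/8}$ of all matrices. A greedy choice gives at least $e^{mM/8}$ matrices that pairwise differ in at least a quarter of their entries. The summary size is therefore $\Omega(M^2T)=\Omega((M\sigma/\epsilon)^2)$. ∎

## C Proof of Section 4

*Proof (of Lemma 4.2).* View $\Phi$ as a two-terminal network, with $+$ as series composition and $\min$ as parallel composition.

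**Draw the formula:** We draw this network on the unit grid in $[-b,b]\times[1,2b-1]$, with the input terminal on the left side and the output terminal on the right side. Leaf $i$ is the point $(0,2i-1)$ on a horizontal wire, with its input side to the left. No vertical wire has abscissa 0. Deleting the leaf points leaves connected pieces, called *nodes*, which correspond to the vertices of the network.

For one leaf, use a horizontal segment. For $b=b_1+b_2$, put the second drawing above the first, leaving row $2b_1$ empty. Prolong their four terminals horizontally to abscissas $\pm b$.

- For $\min$, join the two inputs along the left side and the two outputs along the right side.
- For $+$, run a wire from the lower output up to row $2b_1$, left along that row, and up to the upper input. The lower input and the upper output are the new terminals.

No wires cross.

**Insert the boards:** Scale the drawing by $\ell$ and cut it at abscissa 0. Number the cut wires, called *tracks*, from bottom to top. There are at most $2B-1$ of them. Translate the left half so that the input terminal is at the origin.

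To its right, place $2b+1$ vertical strips of width $L$, alternately *channels* and *stations*, beginning and ending with a channel. Then place the right half, translated so that its output terminal has height 0. The total width is $2b\ell+(2b+1)L\le4BL$. Prolong the output to $(4BL,0)$.

Station $i$ contains the box of $G_i$, with terminals at height 0. Given $\pi$, let $k$ be the track of leaf $\pi^{-1}(i)$. In station $i$, track $k$ is replaced by $G_i$. Every other track $k'$ passes horizontally at height
$$(k'-k)\ell+L\,\mathrm{sgn}(k'-k).$$

In each channel we must connect two increasing sequences of heights, all multiples of $\ell$. The channel has $2B-1$ interior columns at spacing $\ell$. Let each track make at most one vertical move, in a column of its own. First move the rising tracks, from top to bottom. Then move the falling tracks, from bottom to top. The heights remain strictly ordered throughout, so the tracks are disjoint.

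All wires lie on the grid of mesh $\ell$ in $[0,4BL]\times[-2L,2L]$, and they meet the boxes only at terminals. This grid has total length at most $72B^2L$. Let the new edges be the union of the wires over all $\pi$. Let $w_\pi$ be 0 on the wires drawn for $\pi$ and 1 on the other new edges. Following the network gives an $s$–$t$ path of weight $v$.

**Construct the potential:** For every $\theta\in[0,v]$, the nodes can be assigned numbers in $[0,\theta]$, with 0 at the input and $\theta$ at the output, so that the increase $\theta_i$ across $G_i$ lies in $[0,v_i]$. This follows by induction on the formula: at a $\min$, use $\theta$ in both parts, and at a $+$, split $\theta$ between them.

Take $\theta=v$, and let $\phi$ equal the assigned number on each node. Let $\phi_i$ be the translated potential of $G_i$. On the box of $G_i$, let $\phi$ be the number of its left node plus $(\theta_i/v_i)\phi_i$, with $0/0=0$.

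This defines $\phi$ on the nodes and boxes, with values in $[0,v]$. Since $v\le\ell$, the Lipschitz condition needs checking only for pairs at distance less than $\ell$. Distinct nodes are at distance at least $\ell$, and so are distinct boxes. Within one node or one box, the condition holds by construction.

In the remaining case, $p$ lies in a box and $p'$ lies on a wire at distance less than $\ell$ from it. Then $p'$ is on the horizontal wire entering a terminal $e$ of that box. Hence $\phi(p')=\phi(e)$ and
$$|\phi(p)-\phi(p')|\le\|p-e\|_2\le\|p-p'\|_2 .$$
Extend $\phi$ to the plane by McShane's theorem and clip it to $[0,v]$. It takes equal values at the ends of every edge of weight 0. ∎

*Proof (of Lemma 4.3).* (i) For bits $b,b'$ we have
$$b\oplus b'=\min(b+b',\ \bar b+\bar b').$$
This is $\Psi_2$. For larger $k$, substitute the parities of the two halves for $b$ and $b'$. The complement of a parity is obtained by complementing one of its variables. The counts follow by induction.

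(ii) Choose $S\subseteq\mathbb F_q$ with $|S|=\lfloor q/h\rfloor$, and identify $[K]$ with $S^{h-1}$. The message $x$ has an interpolating polynomial on $S^{h-1}$ of total degree at most $q-1$. Homogenizing gives a form $P$ of degree $q-1$ in $h$ variables with $P(1,k)=x_k$.

For $p\in\mathbb F_q^h$, the polynomial $\lambda\mapsto P(p+\lambda(1,k))$ has degree at most $q-1$, and its coefficient of $\lambda^{q-1}$ is $x_k$. In $\mathbb F_q$, the sum $\sum_\lambda\lambda^e$ is 0 for $0\le e<q-1$ and is 1 for $e=q-1$. Thus $P$ sums to $x_k$ on every line with direction $(1,k)$.

Let $c(p)$ be the image of $P(p)$ under an $\mathbb F_2$-linear map to $\mathbb F_2$ that sends 1 to 1. Then $c$ has parity $x_k$ on each of these lines.

Let $E(x)$ list $q/2$ copies of $c(p)$ and $q/2$ copies of its complement, for every $p$. Let $\Phi$ be the sum of $V$ copies of $\Psi_q$. The $V$ lines with direction $(1,k)$ partition $\mathbb F_q^h$. By (i), a permutation $\pi_k$ feeds the entries belonging to each line into one copy of $\Psi_q$, and every copy evaluates to $x_k$. ∎

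*Proof (of Lemma 4.4).*

**Place the atoms:** Scale $G$ by 6. Call its integer points *sites* and its unit segments *links*. A site is odd or even according to the sum of its coordinates. For each link $g$, put an input atom $x_g$ at its odd end and a query atom $y_g$ at its even end.

Add a link $g_s$ from $(-1,0)$ to $(0,0)$ that has only an input atom. Add a link $g_t$ from $6t$ to $6t+(1,0)$ that has only a query atom. Each side now has $n_0$ atoms, and we give each mass $1/n_0$. All labels are initially zero. Let $\tilde\nu$ be the query measure at this stage.

Number the sites of each scaled edge $0,\dots,6$. Its *toll site* is site 3 if the input side sets the switch or reads the cell, and site 2 otherwise. For $d=1$, treat every cell as a switch set by its holder. Let $w_p$ be the weight of the edge if $p$ is its toll site, and let $w_p=0$ at all other sites.

Define $\eta,\theta>0$ by
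$$(1+\eta)^z-(1-\eta)^z=\gamma,\qquad(1+2\theta)^z-(1+\theta)^z=\gamma .$$
Then $\eta,\theta\le\gamma$. The numbers $(1\pm\eta)^z$ and, by convexity, $(1+\theta)^z$ lie in $[1-\gamma,1+\gamma]$.

We now modify the atoms and define a number $\kappa_p$ for every site, equal to 0 unless specified.

- At a switch of weight 1, move each of the two atoms at the toll site $p$ by $\eta$ along its own link. Put $\kappa_p=(1-\eta)^z-1$.
- At a cell with word $\mathbf c$ and index $e$, let $p^-,p^+$ be the neighbors of the toll site $p$. Give both atoms at $p^-$ the label $\theta(\mathbf c,0)$, and both atoms at $p^+$ the label $\theta(0,\mathbf c)$. At $p$, give the atom of link $pp^-$ the label $-\theta(0,\mathbf 1_e)$ and the other atom the label $-\theta(\mathbf 1_e,0)$. Here $\mathbf 1_e$ is the $e$-th unit vector. Put
$$\kappa_{p^\pm}=(1+\theta\|\mathbf c\|_\infty)^z-1,\qquad\kappa_p=(1+\theta)^z-1-\kappa_{p^\pm}.$$

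The resulting measures are $\hat\mu$ and $\nu$. By the parity of the toll sites, each depends only on its own side. Every $\kappa_p$ satisfies $|\kappa_p|\le\gamma$ and depends on only one side, namely the setter of the switch or the holder of the cell.

We continue to say that an atom is *at* its original site. If $x_g$ is at $p$, $y_{g'}$ is at $p'$, and $g''=pp'$ is a link, then
$$\mathrm{dist}^z(x_g,y_{g'})=1+\kappa_p+\kappa_{p'}+\gamma w_p\mathbb 1[g\ne g'']+\gamma w_{p'}\mathbb 1[g'\ne g''].\tag{5}$$
At a switch of weight 1, this holds because the two possible distances are $1-\eta$ and $1+\eta$. At a cell, an atom at the toll site is at distance $1+\theta$ from the atoms across its own link, and at distance $1+\theta(1+c_e)$ from those across the other link. Across the next link on either side, the distance is $1+\theta\|\mathbf c\|_\infty$. Across all other links it is 1.

**Bound the cost from below:** Let $\phi$ certify the value $v$. For a link $g$ of an edge of $G$, let $\psi(g)$ be the value of $\phi$ at the endpoint of that edge lying on the same side of the toll site as $g$. Put $\psi(g_s)=0$ and $\psi(g_t)=v$. Two links meeting at $p$ have $\psi$-values differing by at most $w_p$. We claim that for all $x_g$ at $p$ and $y_{g'}$ at $p'$,
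$$\mathrm{dist}^z(x_g,y_{g'})\ge1+\kappa_p+\kappa_{p'}+\gamma\big(\psi(g')-\psi(g)\big).\tag{6}$$

If $pp'$ is a link, this follows from (5). Otherwise $D:=\|p-p'\|_2\ge2$, because the two sites have opposite parity and sites at distance 1 are joined by a link. Since $\phi$ is 1-Lipschitz before scaling,
$$|\psi(g')-\psi(g)|\le(D+12)/6\le2D .$$
The right side of (6) is thus at most $1+2\gamma+2\gamma D$, and the left side is at least $D-2\gamma$. As $\gamma\le1/10$ and $D\ge2$, the claim follows.

Integrate (6) against any coupling. The $\psi$-terms cancel except for $g_s$ and $g_t$, so
$$W_z^z(\hat\mu,\nu)\ge1+\frac1{n_0}\sum_{\text{atoms}}\kappa_{\text{site of the atom}}+\frac{\gamma v}{n_0}.\tag{7}$$

**Attain the bound:** Take a simple $s$–$t$ path of weight $v$. List its links, together with the two added ones, as $g_s=g_0,g_1,\dots,g_k=g_t$. Match $x_{g_i}$ with $y_{g_{i+1}}$ for $0\le i<k$, and match $x_g$ with $y_g$ for all other links.

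By (5), this matching pays $\gamma w_p$ exactly once at each toll site of the path, and pays no other toll. Hence (7) is an equality. Its first two terms have the form $F_1+F_2$. Each matched pair costs at most $1+3\gamma\le3/2$.

Finally, each atom has moved by at most $\gamma$, which gives (L2). Every input atom is at distance at least $1-\eta$ from every location of $\tilde\nu$. The same matching, applied to $\tilde\nu$, uses distances at most $1+\max(\eta,\theta)$. This gives (L3). The scaled board has size at most $6N<n$, so $Z$ has diameter less than $3n$. The points $(\pm5n,0)$, with label zero, satisfy (L4). ∎

*Proof (of Corollary 4.6).* Use the hard instances of Theorem 4.5 for accuracy $2\epsilon$. Suppose each has such a family with at most $s\le nd\rho^2/\epsilon^2$ members. Round the members by Lemma A.1, and round their weights to $O(\log(nd))$ bits each.

All costs on these instances are at least $2^{-z-1}$, so sufficiently fine rounding adds relative error at most $\epsilon$. We obtain a $(\rho,2\epsilon)$-summary scheme of size $O(snd\log n)$ for these instances. Comparing with Theorem 4.5 and absorbing $O(\log n)$ into $\Lambda$ gives the bound on $s$. ∎

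## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[3] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.

[4] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup and X. Wu. The power of uniform sampling for coresets. *FOCS*, 2022.

[5] J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

[6] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. *STOC*, 2022.

[7] I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[8] J. Hu, L. Huang, J. Li and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

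[9] Z. Izzo, S. Silwal and S. Zhou. Dimensionality reduction for Wasserstein barycenter. *NeurIPS*, 2021.

[10] S. Kopparty, S. Saraf and S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.

[11] E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.

[12] S. Nietert, Z. Goldfeld and R. Cummings. Outlier-robust optimal transport: Duality, structure, and statistical analysis. *AISTATS*, 2022.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] J. Pach and R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.*, 2001.

[15] M. Prabhu, C. Schwiegelshohn and S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.

[16] X. Wang, J. Huang, Q. Yang and J. Zhang. On robust Wasserstein barycenter: The model and algorithm. arXiv:2312.15762, 2023.

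[17] S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.

[18] X. Zhu, Y. Tian, L. Huang and Z. Huang. Space complexity of Euclidean clustering. *SoCG*, 2024.
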